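# A logarithmic growth limit for event-triggered stabilization over digital channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A disturbed scalar nonlinear plant is known to be input-to-state practically stabilizable over a digital channel with any bounded delay if it is globally Lipschitz and some feedback makes it input-to-state stable (ISS) with respect to the estimation error and the disturbance. We determine how far the Lipschitz hypothesis can be relaxed. Let the delay be at most $\gamma$, with at most $N$ packets in transit. If the Lipschitz constant on the ball of radius $r$ is at most $\kappa\ln(1+r)+O(1)$ and the ISS gain in the estimation error is linear, a finite payload rate suffices when $\kappa\gamma<N/(N+1)$. A planar example shows that this constant is best possible. For fully actuated plants $\dot x=F(x)+u+w$ whose symmetrized Jacobian is asymptotic to $\kappa\ln|x|\,I$, the supremum of the delays that can be tolerated for all bounds on the disturbance and the initial error is exactly $(N/\kappa)\ln(1+1/N)$. Below this margin and for finite $N$, we find the leading coefficient of the minimum payload rate and the exponent of the minimum ultimate bound as the disturbance bound grows. Both diverge at the margin. The lower bounds cover all deterministic causal schemes, including those that encode information in timing.

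## I. Introduction

An event-triggered sensor informs the controller through the payload of its packets and through their timing. For linear plants, the works [2], [3] quantify how an unknown delay, bounded by $\gamma$, erodes the timing information. In their designs, a longer delay can always be compensated by a larger payload.

The work [1] extends this conclusion to scalar nonlinear plants with bounded disturbances. Its sensor compares the estimation error with a threshold $J$ every $\alpha+\gamma$ seconds. It achieves input-to-state practical stability (ISpS) under two assumptions. One is that some feedback is ISS with respect to the estimation error and the disturbance. The other is that the plant has a Lipschitz constant $L_x$ for errors up to a level
$$\Upsilon(\gamma)\ge Je^{L_x(\alpha+2\gamma)}.$$

Imposed at all states, the latter assumption is a global Lipschitz condition. Imposed only on the states that the closed loop visits, it is circular, because $L_x$ determines the size of the region on which $L_x$ must be valid. For a Lipschitz constant $L(r)$ on the ball of radius $r$, it asks roughly that $L(r)(\alpha+2\gamma)\le\ln r$. This restriction could be an artifact of Gronwall's inequality, removable by a better use of payload and timing. We show that it cannot be removed.

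Earlier work treats the two sides of this question. Without delay, the works [4]–[6] stabilize locally Lipschitz plants with limited information, and the recent work [7] obtains ISS for linear plants with unknown disturbances. Without disturbances, the work [8] tolerates arbitrarily long delays at minimal data rate for a class of nonlinear plants. The work [9] shows that, without disturbances, every forward complete and smoothly stabilizable plant can be stabilized under any delay and sampling period; see [10] for an event-triggered design. With both disturbances and arbitrary delay, the work [11] treats globally Lipschitz strict-feedback plants. The closest negative result we know is [12], which bounds from below the disturbance gain of any feedback under input delay. To our knowledge, the growth threshold between these cases has not been identified.

Our first contribution extends the conclusion of [1] to vector plants with a logarithmically growing Lipschitz constant and a linear ISS gain, with the best possible condition on the delay. With one packet in transit, as in [1], the condition is $2\kappa\gamma<1$. Thus the factor $2\gamma$ in $\Upsilon$ is optimal for this class.

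Our second contribution concerns fully actuated plants whose expansion rate is asymptotic to $\kappa\ln|x|$. We find their exact delay margin and, for large disturbances, their minimum payload rate and ultimate bound. For example, the margin of $\dot x=x\ln(1+|x|)+u+w$ is $\ln2$ with one packet in transit, and $1$ with arbitrarily many. A slightly faster growing plant, still forward complete, has margin zero.

The designs use standard predictors [1], [9] and a small-gain argument [13]. Bounding a data rate by volume growth is also classical [14], [15]. The new step is to feed the volume estimate back into itself. Expansion during the delay forces the state to be large, and a large state forces faster expansion.

Notation and all proofs are in the Appendix.

## II. System model

The sensor sends binary strings at times $t_s^1\le t_s^2\le\cdots$, finitely many in each bounded interval. They arrive in order and without error at times $t_c^j\in[t_s^j,t_s^j+\gamma]$, where $\gamma>0$. At most $N\in\{1,2,\dots,\infty\}$ packets may be in transit:
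$$t_s^{j+N}\ge t_c^j. \tag{1}$$
The designs in [1], [3] have $N=1$. For $N=\infty$ there is no constraint, and we set $1/N=0$.

A *scheme* consists of deterministic, measurable, causal rules for the sensor and the controller, which share a clock. The sensor may use the whole past of the state and instantaneous acknowledgments. The controller produces a locally bounded input from the contents and arrival times of the packets received so far. A *run* is the closed-loop trajectory for one choice of initial data, disturbance and delays.

If $b(t)$ bits are sent up to time $t$, the *payload rate* $R_s$ is the supremum over all runs of $\limsup_{t\to\infty}b(t)/t$. We speak of *unlimited payload* when packets may instead carry arbitrary data, such as the entire past trajectory.

### A. Plant dynamics

The plant is
$$\dot x=f(x,u,w),\qquad x\in\mathbb R^n,\qquad |w(t)|\le M, \tag{2}$$
with $f$ locally Lipschitz and $w$ measurable. Both ends know $f$, $\gamma$, $M$, $J$ and an initial estimate $\hat x(0)$ with $|x(0)-\hat x(0)|\le J$.

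**Definition 1.** A scheme achieves *ISpS* if there are $\beta\in\mathcal{KL}$ and $d\ge0$ such that every run satisfies
$$|x(t)|\le\beta(|x(0)|,t)+d\qquad\text{for all }t\ge0. \tag{3}$$
The *delay margin* $\gamma_N^*$ is the supremum of those $\gamma$ for which, for every $M$ and $J$, some scheme achieves ISpS with $R_s<\infty$. It is zero if there is no such $\gamma$.

For fixed $M$ and $\gamma$, (3) is equivalent to the notion of ISpS in [1].

## III. General nonlinear plants

We relax the Lipschitz assumption of [1] as follows.

**Assumption 1.** There are $\kappa,L_0,L_w\ge0$ such that, for all $r$, $u$, $w$ and $|x|,|x'|\le r$,
$$|f(x,u,w)-f(x',u,0)|\le\big(L_0+\kappa\ln(1+r)\big)|x-x'|+L_w|w|.$$

We keep its ISS assumption, with a linear gain in the estimation error $z$.

**Assumption 2.** There are a locally Lipschitz feedback $\mathfrak U$, functions $\beta_0\in\mathcal{KL}$ and $\psi\in\mathcal K_\infty$, and $\Gamma>0$ such that the solutions of $\dot x=f(x,\mathfrak U(x-z),w)$ satisfy
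$$|x(t)|\le\beta_0(|x(0)|,t)+\Gamma|z|_t+\psi(|w|_t).$$

**Theorem 1.**

(a) *If $\kappa\gamma(1+1/N)<1$, every plant satisfying Assumptions 1 and 2 can be made ISpS with a finite payload rate, for all $M$ and $J$.*

(b) *For $\kappa>0$, the plant*
$$\dot x_1=\kappa x_1\ln(1+|x|)+u+w,\qquad \dot x_2=-x_2+|x_1| \tag{4}$$
*satisfies both assumptions. If $\kappa\gamma(1+1/N)>1$ and $M>0$, no scheme makes it ISpS, even with $J=0$ and unlimited payload.*

The coordinate $x_2$ remembers large excursions of $x_1$ and keeps the expansion rate high. A controller that can quickly move the whole state does better, as we show next.

## IV. Fully actuated plants

Consider
$$\dot x=F(x)+u+w,\qquad x,u,w\in\mathbb R^n, \tag{5}$$
where $F$ is continuously differentiable. Let $S=(DF+DF^{\mathsf T})/2$, and define
$$\rho_N(s)=N(e^{s/N}-1),\qquad \rho_\infty(s)=s.$$
We begin with a general obstruction.

**Theorem 2.** *Suppose that $S(x)\succeq-cI$ for some $c\ge0$ and all $x$, and that*
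$$\int_{\mathbb R^n}e^{-\operatorname{div}F(x)/k}\,dx<\infty \tag{6}$$
*for some $k>0$ with $\rho_N(k\gamma)>1$. Then, even with unlimited payload:*

(i) *there is $M_0$ such that no scheme achieves ISpS when $M\ge M_0$ and $J\ge0$;*

(ii) *for each $M>0$ there is $J_0$ such that no scheme achieves ISpS when $J\ge J_0$.*

This obstruction is exact under the following assumption.

**Assumption 3.** $S(x)/\ln|x|\to\kappa I$ as $|x|\to\infty$, where $0<\kappa<\infty$.

For scalar plants it says that $F'(x)\sim\kappa\ln|x|$. In any dimension it holds for $F(x)=Ax+\kappa x\ln(1+|x|)$, with any matrix $A$.

**Theorem 3.** *Consider (5) under Assumption 3.*

(a) *The delay margin is*
$$\gamma_N^*=\frac N\kappa\ln\Big(1+\frac1N\Big)\quad(N<\infty),\qquad\gamma_\infty^*=\frac1\kappa.$$
*For $\gamma<\gamma_N^*$, ISpS is achievable with finite rate for all $M$ and $J$. For $\gamma>\gamma_N^*$, both conclusions of Theorem 2 hold.*

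(b) *Fix $N<\infty$, $J\ge0$ and $\gamma<\gamma_N^*$, and put $\rho=\rho_N(\kappa\gamma)<1$. Let $R^*(M)$ and $d^*(M)$ be the infima of $R_s$ and of the constant $d$ in (3) over all schemes achieving ISpS. Then*
$$\lim_{M\to\infty}\frac{R^*(M)}{\log M}=\frac n\gamma\,\frac{\rho}{1-\rho},\qquad
\lim_{M\to\infty}\frac{\ln d^*(M)}{\ln M}=\frac{e^{\kappa\gamma/N}}{1-\rho}. \tag{7}$$
*One family of periodic schemes without acknowledgments attains both limits.*

Thus timing information changes neither the margin nor the limits (7), whereas the number of packets in transit changes all three. The critical values of $\kappa\gamma$ are:

| Packets in transit | $1$ | $2$ | $N$ | $\infty$ |
|---|---|---|---|---|
| Worst plant in Theorem 1 | $1/2$ | $2/3$ | $N/(N+1)$ | $1$ |
| Every plant in Theorem 3 | $\ln2$ | $2\ln(3/2)$ | $N\ln(1+1/N)$ | $1$ |

For example, take $n=N=\kappa=1$ and $\gamma=\ln(3/2)$. Then $(1+o(1))\log M$ bits per $\gamma$ seconds are necessary and sufficient, and the best ultimate bound is $M^{3+o(1)}$.

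The logarithmic limit is already visible in the scalar setting of [1].

**Corollary 1.** *A plant that satisfies Assumption 2, and satisfies Assumption 1 for every $\kappa>0$, has $\gamma_N^*=\infty$ for every $N$. The scalar plants (5) with*
$$F_1(x)=x\ln(1+|x|),\qquad F_2(x)=x\ln(e+|x|)\ln\ln(e+|x|)$$
*are forward complete and satisfy Assumption 2. The first has $\gamma_1^*=\ln2$ and $\gamma_\infty^*=1$. The second has $\gamma_N^*=0$ for every $N$.*

**Remark 1.** The negative results for $N=\infty$ apply to every causal feedback that sees the exact state with constant delay $\gamma$, including every predictor feedback. Indeed, such a feedback can be run over a channel with a slightly smaller delay bound $\gamma_1$ by sending the whole past every $\gamma-\gamma_1$ seconds. Hence the general result of [9] does not extend to ISpS under disturbances. •

## V. Future work

The equality cases $\kappa\gamma(1+1/N)=1$ and $\rho_N(\kappa\gamma)=1$ are not decided here. Theorem 3 also does not give the tolerable delay or the minimum rate when both $M$ and $J$ are fixed and small. It would be interesting to find the margin of an individual underactuated plant.

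## References

[1] M. J. Khojasteh, M. Hedayatpour, and M. Franceschetti, "Theory and implementation of event-triggered stabilization over digital channels," arXiv:1904.05016, 2019.

[2] M. J. Khojasteh, P. Tallapragada, J. Cortés, and M. Franceschetti, "The value of timing information in event-triggered control," arXiv:1609.09594.

[3] M. J. Khojasteh, M. Hedayatpour, J. Cortés, and M. Franceschetti, "Exploiting timing information in event-triggered stabilization of linear systems with disturbances," arXiv:1805.01969.

[4] D. Liberzon and J. P. Hespanha, "Stabilization of nonlinear systems with limited information feedback," *IEEE Trans. Autom. Control*, vol. 50, pp. 910–915, 2005.

[5] C. De Persis and A. Isidori, "Stabilizability by state feedback implies stabilizability by encoded state feedback," *Syst. Control Lett.*, vol. 53, pp. 249–258, 2004.

[6] Y. Sharon and D. Liberzon, "Input to state stabilizing controller for systems with coarse quantization," *IEEE Trans. Autom. Control*, vol. 57, pp. 830–844, 2012.

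[7] M. Zamani and G. Yang, "Input-to-state stabilization of linear systems under data-rate constraints," arXiv:2603.28016, 2026.

[8] C. De Persis, "Minimal data rate stabilization of nonlinear systems over networks with large delays," arXiv:0706.2631.

[9] I. Karafyllis and M. Krstic, "Nonlinear stabilization under sampled and delayed measurements, and with inputs subject to delay and zero-order hold," arXiv:1012.2316.

[10] E. Nozari, P. Tallapragada, and J. Cortés, "Event-triggered stabilization of nonlinear systems with time-varying sensing and actuation delay," arXiv:1709.02055.

[11] I. Karafyllis and M. Krstic, "Stabilization of nonlinear delay systems using approximate predictors and high-gain observers," arXiv:1307.8040.

[12] I. Karafyllis and M. Krstic, "Disturbance attenuation limitations for systems with input delays," in *Proc. IEEE Conf. Decis. Control*, 2015.

[13] Z.-P. Jiang, A. R. Teel, and L. Praly, "Small-gain theorem for ISS systems and applications," *Math. Control Signals Syst.*, vol. 7, pp. 95–120, 1994.

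[14] G. N. Nair, R. J. Evans, I. M. Mareels, and W. Moran, "Topological feedback entropy and nonlinear stabilization," *IEEE Trans. Autom. Control*, vol. 49, pp. 1585–1597, 2004.

[15] S. Yüksel, "Stationary and ergodic properties of stochastic nonlinear systems controlled over communication channels," *SIAM J. Control Optim.*, vol. 54, 2016.

## Appendix

### A. Notation

We write $\log$ for the binary logarithm and $|\cdot|$ for the Euclidean norm. The closed ball of radius $r$ about the origin is $B_r$. Also, $|w|_t=\sup_{[0,t]}|w|$ and $v^\pm=\max\{\pm v,0\}$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. Differential inequalities hold almost everywhere.

### B. A delay realization

All lower bounds use the same delays. Fix an integer $K\ge3$, and put $\delta=\gamma/K$ and $\gamma'=\gamma-2\delta$. Call the multiples of $\delta$ *grid times*. Deliver a packet sent at $t_s$ at the grid time
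$$t_c=\delta\lceil t_s/\delta\rceil+\gamma-\delta.$$
This preserves order, and the delay lies in $[\gamma-\delta,\gamma)$.

**Lemma 1.** *With these delays, the following hold.*

(i) *Let $s$ be a grid time. Suppose two runs with the same $\hat x(0)$ coincide up to time $s-\delta$, which is no condition if $s=0$. If neither has a reception in $(s+\gamma',t]$, their inputs coincide up to time $t$.*

(ii) *A half-open interval of length $\gamma'$ contains at most $N$ receptions. Hence an open interval of length $\gamma'$ with a reception at an endpoint contains at most $N-1$.*

(iii) *For each grid time $p$ there is a grid time $r$ such that $[r,r+\gamma'/N]\subseteq[p,p+2\gamma']$ and $(r,r+\gamma'/N)$ contains no reception.*

*Proof.* A packet is received by time $s+\gamma'$ exactly when it is sent by time $s-\delta$. This gives (i).

By (1), $t_c^{j+N}\ge t_s^{j+N}+\gamma-\delta>t_c^j+\gamma'$, which gives (ii).

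For (iii), take $r=p$ if $N=\infty$ or if $(p,p+\gamma')$ contains no reception. Otherwise let $r'$ be a reception time in that interval. By (ii), receptions cut $(r',r'+\gamma')$ into at most $N$ pieces. Take the left endpoint of the longest. ∎

### C. Proof of Theorem 1

**(a)** We may assume $N<\infty$, replacing $\infty$ by a large integer. Put $P=\gamma/N$ and $T=\gamma+P$, so that $\kappa T<1$.

At each time $jP$, $j\ge0$, the sensor sends a point of $\mathbb Z^n$ nearest to $x(jP)$, using $O(\log(2+|x(jP)|))$ bits. This respects (1). The predictor $p_j$ starts from that point at time $jP$ and obeys $\dot p_j=f(p_j,u,0)$. Another predictor $p_{-1}$ starts from $\hat x(0)$ at time $0$. The controller applies $u=\mathfrak U(\hat x)$, where $\hat x=p_{-1}$ on $[0,\gamma)$ and $\hat x=p_j$ on $[jP+\gamma,jP+T)$ for $j\ge0$.

Consider an interval of length at most $T$ beginning when $p_j$ starts. Let $X$ and $E$ be the suprema of $|x|$ and $|x-p_j|$ on it. Assumption 1 and Gronwall's inequality give
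$$E\le(J+\sqrt n+L_wMT)\,e^{L_0T}(1+X+E)^{\kappa T}.$$
Since $\kappa T<1$, there is a constant $C>0$, independent of the run, such that
$$\Gamma E+\psi(M)\le X/4+C. \tag{8}$$
In particular, no predictor escapes while $x$ is bounded. Assumption 2 gives $|x|_t\le\beta_0(|x(0)|,0)+|x|_t/4+C$. Hence the run exists for all time, and
$$|x(t)|\le2\beta_0(|x(0)|,0)+2C.$$

Suppose $|x|\le X$ on $[t_0,\infty)$. By (8) and Assumption 2, for $t\ge t_0+T$,
$$|x(t)|\le\beta_0(X,t-t_0-T)+X/4+C.$$
This is at most $X/2+C$ once $t-t_0$ exceeds a time depending only on $X$. Iterating, we find a continuous increasing function $\tau$ such that $|x(t)|\le2C+1$ for $t\ge\tau(|x(0)|)$.

Thus (3) holds with $d=2C+1$ and $\beta(r,t)=2\beta_0(r,0)e^{\tau(r)-t}$. The packet sizes are eventually bounded by a constant independent of the run, so $R_s<\infty$.

**(b)** The function $\phi(x)=\kappa x_1\ln(1+|x|)$ satisfies
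$$0\le\partial_1\phi-\kappa\ln(1+|x|)\le\kappa,\qquad|\partial_2\phi|\le\kappa. \tag{9}$$
This gives Assumption 1.

For Assumption 2, take $\mathfrak U(\hat x)=-(12\kappa+4)\hat x_1|\hat x_1|$ and $V=\max\{|x_1|,|x_2|/2\}$, so that $V\le|x|\le3V$. If $V=|x_1|\ge2|z|$, then $|\phi|\le3\kappa V^2$ and $\frac d{dt}|x_1|\le-V^2+|w|$. If $V=|x_2|/2$, then $\frac d{dt}|x_2|/2\le-V/2$. Therefore
$$V\ge\max\{2|z|,\sqrt{2|w|}\}\ \Longrightarrow\ \dot V\le-\tfrac12\min\{V,V^2\}.$$
By comparison, Assumption 2 holds with $\Gamma=6$.

Now fix a scheme and use the delays of Appendix B. Put $T=\gamma'(1+1/N)$, and take $K$ so large that $\theta:=\kappa(T-\delta)>1$. We claim that there is $\xi_0>0$ with the following property. Any run with $\xi:=x_2(t_0)\ge\xi_0$ at a grid time $t_0$ can be continued so that $x_2(t_0+3\gamma)\ge2\xi$. Starting from $x(0)=\hat x(0)=(0,\xi_0)$, the claim produces an unbounded run.

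Let $Q=3K+1$. On each of the $3K$ grid cells of $[t_0,t_0+3\gamma]$, let $w$ take a constant value in $\{M/Q,2M/Q,\dots,M\}$. This gives $Q^{3K}$ continuations. By Lemma 1(iii) with $p=t_0+\delta+\gamma'$, each has a grid time $s$ with
$$t_0+\delta\le s,\qquad s+T\le t_0+3\gamma,$$
and with no reception in $(s+\gamma',s+T)$.

Some $s$ is shared by at least $Q^{3K}/(3K)>Q^{3K-1}$ continuations. Two of these, $x$ and $x'$, have disturbances that differ only on the cell $(s-\delta,s]$. We may assume $w-w'\ge M/Q$ there. By Lemma 1(i), their inputs coincide before time $s+T$.

Both runs have $x_2\ge\xi e^{-3\gamma}$ on $[t_0,t_0+3\gamma]$. Put $e_i=x_i-x_i'$ and $\Lambda=\kappa\ln\xi-3\kappa\gamma$. By (9), on $[s-\delta,s+T]$,
$$\dot e_1=A(t)e_1+B(t)e_2+w-w',\qquad\tfrac d{dt}|e_2|\le|e_1|,$$
with $A\ge\Lambda$ and $|B|\le\kappa$. Take $\xi$ so large that $\Lambda\ge\kappa+1$. Then $v=e_1-|e_2|$ satisfies
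$$\dot v\ge(A-\operatorname{sign}e_1)\,v+w-w',\qquad v(s-\delta)=0.$$
Hence, for $t\in[s,s+T]$,
$$|x_1(t)|+|x_1'(t)|\ge v(t)\ge(\delta M/Q)\,e^{(\Lambda-1)(t-s)}.$$
Using this on $[s+T-\delta,s+T]$ in the equation for $x_2$ yields
$$x_2(t_0+3\gamma)+x_2'(t_0+3\gamma)\ge c_1\xi^\theta,$$
where $c_1>0$ is independent of $\xi$ and of the run. The right side exceeds $4\xi$ for large $\xi$, which proves the claim. ∎

### D. A random disturbance

In this subsection the plant is (5), $S\succeq-cI$, and (6) holds for some $k>0$. Fix $M>0$, a scheme achieving ISpS, $\hat x(0)=0$, and the delays of Appendix B. All these runs stay in a common ball. Put $r_M=M\delta e^{-c\delta}$.

**Lemma 2.** *Let $\dot y=F(y)+u$ on $[0,\delta]$, and let $|\eta|\le r_M$. Some disturbance with $|w|\le M$, depending measurably on the data, steers (5) from $y(0)$ to $y(\delta)+\eta$ under the same input.*

*Proof.* Solve (5) backward from $x(\delta)=y(\delta)+\eta$. Use $w=M(x-y)/|x-y|$ until $x=y$, and then $w=0$. In reversed time $\tau$, and until the solutions meet,
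$$\tfrac d{d\tau}|x-y|\le c|x-y|-M.$$
Thus $|x-y|\le e^{c\tau}|\eta|-M\tau$, and they meet by $\tau=\delta$. ∎

We construct a random run cell by cell. By Lemma 1(i), the run up to time $s-\delta$ determines the input on $[s-\delta,s]$. On $[s-\delta,s)$, let $y$ be the undisturbed solution starting from $x(s-\delta)$. It is part of an admissible run, so it exists and stays in the common ball. Draw $\eta_s$ independently and uniformly from $B_{r_M}$, and use Lemma 2 to obtain $x(s)=y(s^-)+\eta_s$.

The resulting process $y$ is bounded. It solves $\dot y=F(y)+u$ between grid times and jumps by $\eta_s$ at time $s$. We use two initializations:

- **(I)** $x(0)=0$, and $t_0\ge\delta$ is any grid time.
- **(II)** $J>0$, $x(0)=\eta_0$ is uniform on $B_J$, and $t_0=0$.

From now on, time is measured from $t_0$. Let $m_s$ be the natural logarithm of the volume of the ball from which $\eta_s$ is drawn. Thus
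$$m_s=m:=\ln\operatorname{vol}B_{r_M},$$
except that $m_0=\ln\operatorname{vol}B_J$ in case (II). Define
$$a(t)=\operatorname{div}F(y(t))-1.$$

**Lemma 3.** *Let $s\in[0,t]$ be a grid time. Let $\mathcal A$ be an event such that, when all jumps other than $\eta_s$ are fixed, all outcomes in $\mathcal A$ have the same input up to time $t$. Then, for every measurable $\varphi\ge0$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\,e^{m_s+\int_s^ta}\,\varphi(y(t))\Big]\le e^{-(t-s)}\int_{\mathbb R^n}\varphi.$$

*Proof.* Fix the other jumps, which also fixes $y(s)-\eta_s$. On $\mathcal A$ we have $y(t)=G(\eta_s)$, where $G$ is a composition of translations and flow maps for one fixed input. Thus $G$ is injective and $C^1$ on its open domain. By Liouville's formula, its Jacobian determinant on $\mathcal A$ is $\exp(t-s+\int_s^ta)$. The density of $\eta_s$ is $e^{-m_s}$. Change variables and average over the other jumps. ∎

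Define
$$\sigma(t)=\max\big(\{0\}\cup\{t_c^j-\gamma':t_c^j\le t\}\big),\qquad Z(t)=m_{\sigma(t)}+\int_{\sigma(t)}^ta.$$
The function $\sigma$ is a right-continuous step function with grid values, and it jumps only at receptions. The quantity $Z$ accumulates the expansion since the oldest jump of which the controller has no report. Let $\zeta=(kZ-a)^+$, so that
$$a\ge kZ-\zeta. \tag{10}$$

**Lemma 4.**

(i) *We have $\mathbb E\zeta(t)\le C$, where $C>0$ depends only on $F$, $k$ and $\delta$.*

(ii) *If $\sigma$ is constant on $[p,t]$, then*
$$Z(t)\ge e^{k(t-p)}\Big(Z(p)-\int_p^te^{-k(\tau-p)}\zeta(\tau)\,d\tau\Big). \tag{11}$$

(iii) *If $(p,p+h)$ contains at most $L-1$ receptions and $Z\ge q\ge0$ on $[p,p+h)$, then*
$$\int_p^{p+h}a\ge q\,\rho_L(kh)-e^{kh}\int_p^{p+h}\zeta. \tag{12}$$

*Proof.* On $\{\sigma(t)=s\}$ there is no reception in $(s+\gamma',t]$. By Lemma 1(i), this event satisfies the hypothesis of Lemma 3. Take $\varphi=e^{-(\operatorname{div}F-1)/k}$, which is integrable by (6), and sum over $s$:
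$$\mathbb E\,e^{Z(t)-a(t)/k}\le(1-e^{-\delta})^{-1}\int\varphi.$$
Since $v^+\le e^v$, (i) follows.

Where $\sigma$ is constant, $\dot Z=a\ge kZ-\zeta$. This gives (ii).

For (iii), cut the interval at the receptions. On a piece of length $h_i$, the integral of $a$ is the increment of $Z$. By (11), it is at least $q(e^{kh_i}-1)$ minus $e^{kh}$ times the integral of $\zeta$ over that piece. There are at most $L$ pieces, so convexity gives $\sum_i(e^{kh_i}-1)\ge\rho_L(kh)$. For $L=\infty$, use $e^v-1\ge v$. ∎

### E. Proof of Theorem 2

Suppose a scheme achieves ISpS, and use Appendix D. Choose $K$ so that $\rho':=\rho_N(k\gamma')>1$, and then $\nu\in(0,k]$ with $\rho'e^{-\nu\gamma'}>1$. By Lemma 4(i), some outcome satisfies
$$\int_0^\infty e^{-\nu t}\zeta(t)\,dt\le C_1:=C/\nu.$$
Fix this outcome, and set
$$\mu=\frac{(1+e^{k\gamma'})C_1+m^-}{\rho'e^{-\nu\gamma'}-1}>0.$$
We claim that if $m_0\ge\mu+C_1$, then
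$$Z(t)\ge\mu e^{\nu t}\qquad\text{for all }t\ge0. \tag{13}$$

Let $r_0=0$, and let $r_1<r_2<\cdots$ be the jump times of $\sigma$. We show by induction that $Z(r_i)\ge(\mu+C_1)e^{\nu r_i}$. This holds for $i=0$, since $Z(0)=m_0$.

Suppose it holds up to index $i$. By (11) and $\nu\le k$, inequality (13) holds on $[0,r_{i+1})$, or for all time if there is no further jump. The time $r=r_{i+1}$ is a reception time with $\sigma(r)=r-\gamma'>0$. Lemma 1(ii) and (12) give
$$Z(r)=m+\int_{r-\gamma'}^ra\ \ge\ -m^-+\rho'\mu e^{\nu(r-\gamma')}-e^{k\gamma'}C_1e^{\nu r}\ \ge\ (\mu+C_1)e^{\nu r}.$$
This completes the induction and proves (13).

On the other hand, $y$ is bounded, so $Z(t)=O(1+t)$. Therefore $m_0<\mu+C_1$.

In case (I), $m_0=m\to\infty$ as $M\to\infty$, while $\mu$ is constant once $m\ge0$. This proves (i). In case (II) with $M$ fixed, $\mu$ is constant and $m_0\to\infty$ as $J\to\infty$. This proves (ii). No restriction on the packet contents was used. ∎

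### F. Proof of Theorem 3: control design

Assumption 3 implies that $S$ is bounded below and that $\operatorname{div}F=(n\kappa+o(1))\ln|x|$. Hence (6) holds for every $k<\kappa$, and Theorem 2 applies when $\gamma>\gamma_N^*$.

Now let $\gamma<\gamma_N^*$. We may assume $N<\infty$, since $\rho_N\to\rho_\infty$. Put $P=\gamma/N$, and choose $\kappa<\kappa'<k$ with $\bar\rho:=\rho_N(k\gamma)<1$. For all large $r$,
$$\langle F(x)-F(p),x-p\rangle\le\kappa'(\ln r)|x-p|^2\qquad(x,p\in B_r). \tag{14}$$
A scheme for a larger disturbance bound also works for a smaller one. We may therefore take $M$ large, and in particular $M\ge J+1$.

*Initialization.* The controller first moves the nominal state along the segment from $\hat x(0)$ to $0$ in a time $h_0\le1$. By Gronwall's inequality on $B_{|\hat x(0)|+J+1}$, the error stays below $J+1$ if $h_0$ is small enough. During this phase, $|x|\le|x(0)|+2J+1$. Both ends know $h_0$ and then restart their clocks. So we may assume $\hat x(0)=0$ and $|x(0)|\le M$.

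*Error envelope.* Let $W$ be the $P$-periodic function with
$$W(\tau)=\frac{\ln M}{1-\bar\rho}\,e^{k\tau}\quad(0\le\tau<P),\qquad\bar W=W(P^-).$$
Direct integration gives
$$\ln M+k\int_0^{\gamma+\tau}W=W(\tau)\qquad(0\le\tau<P). \tag{15}$$
Fix $h\in(0,P)$ with $2\kappa'(N+1)h\le(k-\kappa')\gamma e^{-kP}$. Let $Y=\bar W$ on the intervals $[iP,iP+h)$ and $Y=W$ elsewhere. Define
$$\Lambda(t)=\kappa'(Y(t)+\ln6),\qquad E(t)=M(1+t)\exp\int_0^t\Lambda.$$
For $0\le\tau<P$,
$$\int_0^{\gamma+\tau}\Lambda\le\kappa'\int_0^{\gamma+\tau}W+\kappa'(N+1)h\bar W+O(1),\qquad\int_0^{\gamma+\tau}W\ge\gamma e^{-kP}\bar W.$$
By (15) and the choice of $h$, for large $M$,
$$E(\gamma+\tau)\le e^{W(\tau)}\quad(0\le\tau<P),\qquad E(\gamma+P)\le e^{\bar W}. \tag{16}$$
Moreover, $E$ is increasing and $\dot E\ge\Lambda E+M$.

*Encoder and controller.* The predictors $p_j$, $j\ge-N$, solve $\dot p_j=F(p_j)+u$ until time $(j+N+1)P$. For $j\le0$, they start from $0$ at time $0$.

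For $j\ge1$, cover the ball of radius $E(P)$ about $p_{j-1}(jP)$ by a translate of a fixed family of at most $(3E(P)/M)^n$ balls of radius $M$. At time $jP$, the sensor sends the index of a ball containing $x(jP)$. Its center is $p_j(jP)$.

At time $iP$, the controller can compute $p_{i-N}(iP)$. On $[iP,(i+1)P)$ it applies
$$u=\dot\pi-F(\pi),\qquad\pi(t)=\Big(1-\frac{t-iP}{h}\Big)^+p_{i-N}(iP).$$
Thus $p_{i-N}=\pi$ during this period. The input does not depend on the delays, so the sensor can reproduce it without acknowledgments. Constraint (1) holds.

*Analysis.* We show, one period at a time, that every running predictor satisfies
$$|x(t)-p_j(t)|\le E(t-jP). \tag{17}$$
This holds at time $0$. If it holds up to time $iP$, $i\ge1$, then $x(iP)$ lies in the quantized ball, so it also holds initially for $p_i$.

Next, $|x(iP)|\le e^{\bar W}$. This is clear for $i=0$. For $i\ge1$ it follows from $p_{i-N-1}(iP)=0$, (16) and (17). Consequently $|p_{i-N}(iP)|\le2e^{\bar W}$, and $|\pi|\le2e^Y$ throughout the period.

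As long as the errors for $j=i-N,\dots,i$ are at most twice the bounds (17), they are at most $2e^Y$ by (16). Then $|x|\le4e^Y$ and $|p_j|\le6e^Y$. By (14),
$$\tfrac d{dt}|x-p_j|\le\Lambda|x-p_j|+M.$$
Since $\Lambda$ is periodic, comparison with $E(t-jP)$ gives (17). By continuity, the doubled bounds are never reached, and (17) holds for the whole period.

It follows that $|x|\le3e^{\bar W}$ after initialization. Hence (3) holds with
$$\beta(r,t)=re^{1-t},\qquad d=3M^{e^{kP}/(1-\bar\rho)}.$$
By (16) at $\tau=0$, we have $N\int_0^P\Lambda\le\frac{\bar\rho}{1-\bar\rho}\ln M$. Each packet has $\lceil n\log(3E(P)/M)\rceil$ bits, so
$$R_s\le\frac n\gamma\,\frac{\bar\rho}{1-\bar\rho}\log M+O(1).$$
This proves (a). Letting $k\downarrow\kappa$ sufficiently slowly as $M\to\infty$ gives both upper bounds in (7) with one family of schemes. ∎

### G. Proof of Theorem 3: lower bounds

Fix $0<k<\kappa$ and $K>N+2$, so that $\delta<\gamma'/N$. Put $\rho'=\rho_N(k\gamma')<1$ and $q_\infty=1/(1-\rho')$. Take any scheme satisfying (3), and use case (I) of Appendix D. Since $\beta(0,\cdot)=0$, we have $|y|\le d$. Also $m=n\ln M+O(1)$, which we may assume positive. All $O(1)$ terms below are independent of $M$ and of the scheme.

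*A comparison equation.* For each outcome, define $Z^\circ$, successively between receptions, by
$$Z^\circ(t)=1+k\int_{\sigma(t)}^tZ^\circ.$$
Then $Z^\circ\ge1$, and $\dot Z^\circ=kZ^\circ$ between receptions. Hence (12) also holds with $(Z,a,\zeta)$ replaced by $(Z^\circ,kZ^\circ,0)$.

By (10), the function $v=(mkZ^\circ-a)^+$ satisfies $v(t)\le\zeta(t)+k\int_0^tv$. Gronwall's inequality and Lemma 4(i) give, for every $H>0$,
$$\mathbb E\int_0^H(mkZ^\circ-a)^+\le CHe^{kH}. \tag{18}$$

Set $q_0=1$, $q_{i+1}=1+\rho'q_i$ and $T_i=i(\gamma'+k^{-1}\ln q_\infty)$. We claim that $Z^\circ\ge q_i$ on $[T_i,\infty)$ for every outcome. This holds for $i=0$. Assume it for $i$, and let $t\ge T_{i+1}$.

If $[T_i+\gamma',t]$ contains a reception, let $r$ be the last one. Lemma 1(ii) and (12) give
$$Z^\circ(t)\ge Z^\circ(r)\ge1+\rho'q_i=q_{i+1}.$$
Otherwise $Z^\circ(t)\ge e^{k(t-T_i-\gamma')}\ge q_\infty\ge q_{i+1}$. This proves the claim.

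Since $q_i\uparrow q_\infty$, for each $q\in(0,q_\infty)$ there is a deterministic grid time $T$, independent of $M$ and of the scheme, with $Z^\circ\ge q$ on $[T,\infty)$.

*The ultimate bound.* By Lemma 1(iii), $[T,T+2\gamma']$ contains a reception-free open interval of length $\gamma'/N$. During its last $\delta$ seconds, $Z^\circ\ge qe^{k(\gamma'/N-\delta)}$. Apply (18) with $H=T+2\gamma'$, and use $|y|\le d$:
$$\max_{B_d}\operatorname{div}F\ge mkq\,e^{k(\gamma'/N-\delta)}-O(1).$$
Thus $d\to\infty$ as $M\to\infty$, uniformly over schemes, and the left side is $(n\kappa+o(1))\ln d$. Therefore
$$\liminf_{M\to\infty}\frac{\ln d^*(M)}{\ln M}\ge\frac k\kappa\,q\,e^{k(\gamma'/N-\delta)}.$$
Letting $q\uparrow q_\infty$, $K\to\infty$ and $k\uparrow\kappa$ gives the second lower bound in (7).

*The mean expansion.* For an integer $L\ge1$, the interval $(T,T+L\gamma')$ contains at most $NL$ receptions. With $H=T+L\gamma'$, inequality (12) gives
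$$\frac kH\int_0^HZ^\circ\ge\frac{q\,\rho_{NL+1}(kL\gamma')}{T+L\gamma'}.$$
The right side tends to $q\rho'/\gamma'$ as $L\to\infty$. Given $0<\lambda<q_\infty\rho'/\gamma'$, choose $q$ and $L$ so that it is at least $\lambda$. By (18),
$$\mathbb E\int_0^Ha\ge(\lambda m-Ce^{kH})H.$$

The origin $t_0$ in case (I) was arbitrary, and the random run does not depend on it. The same estimate therefore holds on every block $[iH,(i+1)H]$. Take $t_0=\delta$ from now on. Since $a$ is bounded, the reverse Fatou lemma shows that, with positive probability,
$$\limsup_{i\to\infty}\frac1{iH}\int_0^{iH}a\ge\lambda m-Ce^{kH}. \tag{19}$$

*The payload rate.* For a grid time $t>0$, the controller's *record* lists the strings received at each of the $t/\delta$ grid times in $(0,t]$. There are no earlier receptions, and at most $N$ strings arrive at once. The record contains all payload and timing information, so it determines the input up to time $t$.

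Fix $\epsilon>0$ and put $A=\sum_{i=0}^N(1-2^{-\epsilon})^{-i}$. Writing $\ell(\omega)$ for the number of payload bits in a record $\omega$, we have
$$\sum_\omega2^{-(1+\epsilon)\ell(\omega)}\le A^{t/\delta}.$$
Apply Lemma 3 to the event that the record equals $\omega$, with $s=0$ and $\varphi=\mathbf 1_{B_d}$. On this event $b(t)\ge\ell(\omega)$. Multiplying by $2^{-(1+\epsilon)\ell(\omega)}$ and summing over $\omega$ gives
$$\mathbb E\Big[e^{\int_0^ta}\,2^{-(1+\epsilon)b(t)}A^{-t/\delta}\Big]\le e^{-m-t}\operatorname{vol}B_d.$$
The right side is summable over grid times, so the expression in brackets tends to zero almost surely. Hence, almost surely, for all large grid times,
$$(1+\epsilon)\,b(t)\ln2\ge\int_0^ta-\frac t\delta\ln A.$$

Together with (19), this yields
$$(1+\epsilon)R_s\ln2\ge\lambda m-Ce^{kH}-\delta^{-1}\ln A=n\lambda\ln M-O(1).$$
Divide by $\ln M$ and let $M\to\infty$. Then let $\epsilon\downarrow0$, $\lambda\uparrow q_\infty\rho'/\gamma'$, $K\to\infty$ and $k\uparrow\kappa$. This gives the first lower bound in (7). ∎

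### H. Proof of Corollary 1

The first statement follows from Theorem 1(a), taking $\kappa<1/(2\gamma)$.

Both scalar plants are forward complete, since $F_i$ is odd and increasing and $\int_1^\infty dx/F_i(x)=\infty$. Both satisfy $|F_i(x)|\le C_0x^2$ for some $C_0$. The feedback $\mathfrak U(\hat x)=-4(C_0+1)\hat x|\hat x|$ gives $\frac d{dt}|x|\le-x^2+|w|$ whenever $|x|\ge2|z|$. Hence Assumption 2 holds.

The function $F_1$ satisfies Assumption 3 with $\kappa=1$, so Theorem 3(a) gives its margins. Finally,
$$F_2'(x)\ge\ln(e+|x|)\ln\ln(e+|x|)\ge0.$$
Thus (6) holds for every $k>0$, and Theorem 2 applies for every $\gamma>0$ and every $N$. ∎
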